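\documentclass{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ima}{Im}

\begin{document}

\title{On the possible spectra of regular graphs at high connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all limits of the eigenvalue distributions of $c$-regular graphs,
scaled by $\sqrt c$, as $c\to\infty$. They are exactly the laws with mean zero
and variance at most one. For directed graphs they are the centred,
conjugation-invariant laws with $\int|z|^2\le1$ and $\int(\Ima z)^2\le1/2$.
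Every limit is attained by connected Cayley graphs. It can also be approximated
by arbitrarily large graphs of any large fixed degree whose nontrivial
eigenvalues are $O(\sqrt c)$, with a constant depending on the law and the
accuracy. For graphs on $N$ vertices of degree $N^{\beta+o(1)}$, with
$2/3\le\beta<1$, we find all compactly supported laws that are attained with
every nontrivial eigenvalue close to the support or to zero. The exponent $2/3$
is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A central aim of spectral graph theory is to learn how the structure of a network
restricts its eigenvalues. Two laws serve as reference points when the degree $c$
is large and the adjacency matrix is divided by $\sqrt c$. Random regular graphs
follow Wigner's semicircle law \cite{DP,TVW}, and random regular directed graphs
follow Girko's circular law \cite{Coo,LLTTY}. These are the large-$c$ limits of
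the Kesten--McKay law \cite{McK} and of its oriented version \cite{HH}.

Boll\'e, Metz and Neri \cite{BMN} computed the spectra of Husimi graphs, in which
every edge lies on a short cycle, and found the same two laws at high
connectivity. They observed that this behaviour of random graphs appears not to
depend on the topology, and they asked under which conditions finitely connected
graphs converge to these laws. Behind their question lies an inverse problem:
which laws can appear at high connectivity at all?

Particular limits have been found in several settings. Strong degree fluctuations
destroy the semicircle law \cite{MS}. Families of distance-regular graphs lead to
Gaussian, Poisson and other classical laws \cite{HO}, while certain algebraic
constructions give the semicircle again \cite{FFKW}. At fixed degree, the
possible third and fourth moments are known \cite{Har}, and finitely many extreme
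eigenvalues can be prescribed \cite{AW,DM}. On the side of rigidity, Ramanujan
graphs of fixed degree always follow the Kesten--McKay law \cite{AGV}. To our
knowledge, the set of all high-connectivity limits has not been determined.

In this work we solve the inverse problem for undirected and for directed regular
graphs. Apart from symmetry under complex conjugation, the only restrictions come
from the first two moments. In particular, an undirected limit may be skew, have
gaps, or be singular. All these laws occur for Cayley graphs, so that
inhomogeneity plays no role. They also occur when the size tends to infinity
before the degree does, which is the order of limits in \cite{BMN}.

We then show that strong expansion does not restore universality. Up to any given
error, each of these laws is the spectral law of arbitrarily large graphs of
fixed degree that meet the Ramanujan bound up to a constant factor. This factor
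depends on the law and the error, but not on the degree or the size. Finally, for
degrees $N^{\beta+o(1)}$ with $2/3\le\beta<1$, we control the edges of the
spectrum together with its bulk. Below this range the number of triangles imposes
a new restriction.

The proofs turn an arbitrary real matrix into a $0/1$ matrix by changes of basis.
Several ingredients are classical. We use Hadamard matrices over a design as in
\cite{GS,FDF,FMT}, Wilson's cyclotomic method \cite{Wil}, and the quadratic Gauss
sums behind mutually unbiased bases \cite{WF}. We also use the anticommuting
matrices of the signed hypercube \cite{Hua} and commuting Ramanujan graphs
\cite{LPS,JL}.

\section{Graphs and their limiting spectra}

A \emph{digraph} on $N$ vertices is a matrix $A\in\{0,1\}^{N\times N}$ with zero
diagonal. Opposite arcs are allowed, and $A$ is a \emph{graph} if it is
symmetric. It is \emph{$c$-regular} if all row and column sums equal $c$. In that
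case $A$ preserves the space $\one^\perp$ of vectors with zero sum. Its
eigenvalues on this space are called \emph{nontrivial}, and its operator norm on
this space is denoted by $\lambda(A)$.

For a nonzero $k\times k$ matrix $M$, let $\rho_M$ be the empirical distribution
of its eigenvalues and let $\|M\|$ be its operator norm. We put
\[
 \|M\|_2^2=k^{-1}\Tr MM^*,\qquad \widehat M=M/\|M\|_2 .
\]
If $A$ is $c$-regular then $\widehat A=A/\sqrt c$, and we call
$\rho_{\widehat A}$ its \emph{spectral law}. The L\'evy--Prokhorov distance
between laws is denoted by $\dist$.

\subsection{The possible limits}

Let $\mathcal L_{\rm dir}$ be the set of probability measures $\mu$ on $\C$ that
are invariant under complex conjugation and satisfy
\begin{equation}\label{eq:L}
 \int z\,d\mu=0,\qquad \int|z|^2d\mu\le1,\qquad
 \int(\Ima z)^2d\mu\le\frac12 .
\end{equation}
Let $\mathcal L_{\rm und}$ consist of those carried by $\R$. These are all the
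real laws with mean zero and variance at most one.

\begin{theorem}\label{thm:all}
A probability measure $\mu$ is a weak limit of spectral laws of $c_n$-regular
graphs with $c_n\to\infty$ if and only if $\mu\in\mathcal L_{\rm und}$. For
digraphs the condition is $\mu\in\mathcal L_{\rm dir}$. In both cases one can use
connected Cayley (di)graphs whose size grows arbitrarily fast compared with
$c_n$.
\end{theorem}

\begin{theorem}\label{thm:exp}
For every $\mu\in\mathcal L_{\rm und}$ and $\eps>0$ there are constants $C$ and
$c_0$ with the following property. For every $c\ge c_0$ there are arbitrarily
large $c$-regular graphs $A$ with
\[
 \dist(\rho_{\widehat A},\mu)\le\eps,\qquad \lambda(A)\le C\sqrt c .
\]
The same holds for digraphs and $\mu\in\mathcal L_{\rm dir}$.
\end{theorem}

We say that a sequence of regular digraphs converges \emph{sharply} to a
compactly supported law $\mu$ if $\rho_{\widehat A}\to\mu$ and all nontrivial
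eigenvalues of $\widehat A$ lie within $o(1)$ of
$\operatorname{supp}\mu\cup\{0\}$.

\begin{theorem}\label{thm:sharp}
Let $2/3\le\beta<1$ and let $\mu$ be compactly supported. Consider sequences with
$N\to\infty$ and $c=N^{\beta+o(1)}$.
\begin{enumerate}
\item[(a)] Some such sequence of $c$-regular graphs converges sharply to $\mu$ if
and only if $\mu\in\mathcal L_{\rm und}$ and $\int z^2d\mu=1$.
\item[(b)] Some such sequence of $c$-regular digraphs converges sharply to $\mu$
if and only if $\mu\in\mathcal L_{\rm dir}$ and $\int z^2d\mu\ge0$.
\end{enumerate}
For laws invariant under $z\mapsto-z$, both statements hold for $1/2\le\beta<1$.
Neither of the exponents $2/3$ and $1/2$ can be lowered.
\end{theorem}

For example, every centred law of variance one with compact support in $(-2,2)$
is a limit of spectral laws of Ramanujan graphs of growing degree.

\subsection{The restrictions imposed by short cycles}

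We first prove that the conditions are necessary. Let $z_1,\dots,z_N$ be the
eigenvalues of a $c$-regular digraph $A$. They are symmetric under conjugation
and their sum is zero. In an orthonormal basis that makes $A$ triangular we read
off
\[
 \sum_i|z_i|^2\le Nc,\qquad
 \sum_i(\Ima z_i)^2\le\tfrac14\Tr(A-A^T)(A-A^T)^T
 =\tfrac12(Nc-\Tr A^2)\le\tfrac12Nc .
\]
The inequalities survive weak limits by Fatou's lemma, and the mean converges by
uniform integrability. This gives \eqref{eq:L}.

Suppose in addition that the nontrivial eigenvalues of $\widehat A$ stay bounded.
Then, for every fixed $k$,
\begin{equation}\label{eq:mom}
 0\le N^{-1}\Tr\widehat A^{\,k}=\frac{c^{k/2}}N+\int z^kd\mu+o(1).
\end{equation}
The case $k=2$ gives the conditions in Theorem \ref{thm:sharp}, since
$\Tr A^2=Nc$ for a graph.

For $\beta<2/3$ we obtain $\int z^3d\mu\ge0$, which excludes some centred real
laws of variance one. For $\beta<1/2$ we obtain $\int z^4d\mu\ge0$, which
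excludes the uniform law on the roots of $z^4=-1$. For graphs we even obtain
$\int z^4d\mu\ge2$, because $\Tr A^4\ge N(2c^2-c)$. This excludes
$(\delta_{-1}+\delta_1)/2$. Hence both exponents are optimal. The last example
also shows that $C$ in Theorem \ref{thm:exp} must in general depend on $\eps$.

\section{From real matrices to signed graphs}

A \emph{signed digraph} is a matrix $S$ with entries in $\{0,\pm1\}$, zero
diagonal, and $S_{xy}S_{yx}\ge0$ for all $x,y$. Its \emph{arcs} are the ordered
pairs with $S_{xy}\ne0$. In this section we solve the inverse problem for signed
digraphs. First we replace the law by a finite real matrix. Then we introduce two
changes of basis, one that rescales the entries and one that superposes them.
Finally we combine the two.

We say that $B$ \emph{$\eps$-models} $M$ if $\widehat B$ is within $\eps$, in
operator norm, of a matrix unitarily similar to
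$\widehat M\oplus\dots\oplus\widehat M\oplus0$, where the zero block occupies at
most a fraction $\eps$ of the dimension. When this relation is composed, the
errors add. If $M$ is normal and $\eps$ is small, then $\rho_{\widehat B}$ is
close to $\rho_{\widehat M}$ by Lemma \ref{lem:stab} of the appendix.

\subsection{Finite approximations}

\begin{lemma}\label{lem:fin}
Let $\mu\in\mathcal L_{\rm dir}$ and $\eps>0$. There is a real normal matrix $M$
with
\begin{equation}\label{eq:M}
 \Tr M=0,\qquad \Tr M^2>0,\qquad \|M\|_2=1,\qquad \dist(\rho_M,\mu)<\eps ,
\end{equation}
which is symmetric if $\mu\in\mathcal L_{\rm und}$.

If $\mu$ is as in Theorem \ref{thm:sharp}(a) or (b), there is a real matrix $M$
satisfying \eqref{eq:M} whose eigenvalues lie within $\eps$ of
$\operatorname{supp}\mu\cup\{0\}$. It is symmetric in case (a), and need not be
normal in case (b).
\end{lemma}

\begin{proof}
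Take a large independent sample from $\mu$, add its complex conjugates, and
subtract the mean. By the law of large numbers, the resulting list approximates
$\mu$ together with its second moments. Every conjugation-invariant list is the
spectrum of a real normal matrix, which is symmetric if the list is real.

For the first claim, multiply the list by a fixed number slightly below one, so
that both inequalities in \eqref{eq:L} become strict. Then add two real points
$\pm R$, with $R$ chosen to make the average of $|z|^2$ equal to one. The average
of $z^2$ is one minus twice the average of $(\Ima z)^2$, so it is positive.

In case (a), just rescale the list to variance one. In case (b), fix a small
$\delta>0$ and replace each point $z$ by the two points
$(z\pm\delta)/\sqrt{1+2\delta^2}$. For a large sample the average of $z^2$ is
then positive, and that of $|z|^2$ is below one. Add to the corresponding normal
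matrix a nilpotent $2\times2$ block whose entry makes $\|M\|_2=1$.
\end{proof}

\subsection{Rescaling the entries}

A Hadamard matrix of order $s$ is a $\pm1$ matrix $H$ with $HH^T=sI$. Tensor
products provide the orders $2^a12^b$. Since $\log12/\log2$ is irrational, the
ratio of consecutive Hadamard orders tends to one.

\begin{lemma}\label{lem:scale}
Let $M$ be real with zero diagonal. Choose a Hadamard order $s_e$ for every
unordered pair $e$ of distinct indices. Then a positive multiple of some
$M\otimes I$ is orthogonally similar to a matrix with zero diagonal blocks and
off-diagonal blocks $s_{\{x,y\}}M_{xy}W_{xy}$, where $W_{xy}$ has entries in
$\{0,\pm1\}$ and $W_{yx}=W_{xy}^T$.
\end{lemma}

\begin{proof}
Take a set $U$ of indices and a Hadamard matrix $H$ of order $s$. Tensor with
$I_s$, and conjugate by the block diagonal matrix that equals $H/\sqrt s$ on $U$
and $I_s$ elsewhere. If $U$ separates $x$ from $y$, the block $(x,y)$ is tensored
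with $H/\sqrt s$ or its transpose. Otherwise it is tensored with $I_s$.

For every pair $e$, do this with $s=s_e$ for $U=e$ and for each singleton $U$
disjoint from $e$. A pair $\{x,y\}\ne e$ is separated exactly twice, whereas $e$
is never separated. The nonzero entries in the block $(x,y)$ therefore have
modulus $|M_{xy}|\,s_{\{x,y\}}/\prod_es_e$.
\end{proof}

\subsection{Superposing the entries}

Let $M$ be a real $k\times k$ matrix with zero diagonal. Call the ordered pair
$(x,y)$ a \emph{link} if $M_{xy}\ne0$ or $M_{yx}\ne0$. For an even number $E$, a
\emph{labelling} is a map $\kappa$ from the links to $\Z/E\Z$ with
$\kappa(y,x)=\kappa(x,y)+E/2$.

\begin{lemma}\label{lem:super}
Fix a labelling and a sufficiently large prime $n\equiv E+1\pmod{2E}$. There is a
direct sum $M^\oplus$ of copies of $M$ whose indices can be placed at the points
of $\F_n$ in the following way.
\begin{enumerate}
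\item[(i)] Every point carries $R=k(n-1)/E$ indices, and no two of them are
linked.
\item[(ii)] For any distinct points $s,s'$ there is a label such that the links
from $s$ to $s'$ consist of exactly one copy of each link of $M$ with that label.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0$ be the subgroup of index $E$ in $\F_n^\times$. Its order is odd, so
$-1$ corresponds to $E/2$ under an isomorphism $\F_n^\times/C_0\cong\Z/E\Z$. By
Lemma \ref{lem:weil} there are $a_x\in\F_n$ such that $a_y-a_x$ lies in the coset
$\kappa(x,y)$ for every link. Take one copy of $M$ for each
$(g,b)\in C_0\times\F_n$, and place its index $x$ at $ga_x+b$. Then (i) holds.
For a link $(x,y)$, the equations $ga_x+b=s$ and $ga_y+b=s'$ have one solution if
$s'-s$ lies in the coset $\kappa(x,y)$, and none otherwise.
\end{proof}

Let $H$ be a Hadamard matrix of the least order $h\ge R$. At each point, give the
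indices $\xi$ placed there distinct rows $(H_{\xi i})_{i\le h}$ of $H$. Define
\begin{equation}\label{eq:super}
 M'_{(s,i),(s',i')}=\sum_{\xi\text{ at }s}\ \sum_{\xi'\text{ at }s'}
 H_{\xi i}\,M^\oplus_{\xi\xi'}\,H_{\xi'i'} .
\end{equation}
Then $M'=hJM^\oplus J^T$, where the isometry $J$ sends the basis vector of an
index $\xi$ at $s$ to $\delta_s\otimes(H_{\xi i})_i/\sqrt h$. Since $h/R\to1$ as
$n\to\infty$, the matrix $M'$ models $M$ with arbitrarily small error. Its
diagonal vanishes, and $\Tr M'^2$ has the sign of $\Tr M^2$. By (ii), each
nonzero pair of opposite entries has the form
\begin{equation}\label{eq:pairs}
 (M'_{uv},M'_{vu})=\sum_{\kappa(x,y)=l}\pm(M_{xy},M_{yx})
\end{equation}
for some label $l$ and some signs.

\subsection{Spectra of signed graphs}

\begin{proposition}\label{prop:signed}
Let $M$ be real with $\Tr M=0$ and $\Tr M^2>0$. For every $\eps>0$, some signed
digraph $S$ $\eps$-models $M$. If $M$ is symmetric, then $S$ can be taken
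symmetric.
\end{proposition}

\begin{proof}
Since $\Tr M=0$, some real unit vector $v$ has $v^TMv=0$. By induction, an
orthogonal change of basis makes the diagonal vanish. We now apply four
operations, each with arbitrarily small error and each preserving $\Tr M^2>0$. We
keep the name $M$ for the current matrix.

First, give each pair of opposite links of $M$ its own pair of labels $l,l+E/2$.
Label $M\oplus M$ by giving the link $(y,x)$ of the second copy the label of
$(x,y)$ in the first. By \eqref{eq:pairs}, a pair of opposite entries $(a,b)$
produces pairs $\pm(a,b)\pm(b,a)$. After this operation $M_{yx}=\pm M_{xy}$ for
all $x,y$.

Second, take $L$ large and choose Hadamard orders with
$s_{\{x,y\}}|M_{xy}|=(1+o(1))L$ on all links. Multiply $M_{xy}$ and $M_{yx}$ by a
common factor $1+o(1)$ to make this product exactly $L$. After Lemma
\ref{lem:scale} and a rescaling, each nonzero pair of opposite entries is
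$\pm(1,1)$ or $\pm(1,-1)$.

Third, since $\Tr M^2>0$, there are more pairs of the first kind than of the
second. Match each pair of the second kind with its own pair of the first kind.
Let matched pairs share their labels, and use distinct labels otherwise. By
\eqref{eq:pairs}, the new nonzero pairs are $\pm(1,1)$, $\pm(2,0)$ and
$\pm(0,2)$.

Finally, apply Lemma \ref{lem:scale} with $s_e=2$ on the pairs $\pm(1,1)$ and
$s_e=1$ elsewhere, and divide by two. The result is a signed digraph.

If $M$ is symmetric, the second operation alone gives a symmetric signed digraph.
\end{proof}

\section{Spectra of large sparse graphs}

We now remove the signs. To this end we replace each arc by a $0/1$ matrix whose
eigenvalues are Gauss sums, and let the Gauss sums carry the sign. We first do
this in a way that respects a transitive group, which proves Theorem
\ref{thm:all}. We then combine it with Ramanujan graphs to prove Theorem
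\ref{thm:exp}.

\subsection{Signs from Gauss sums}

Let $q$ be a power of $5$. Let $\psi$ be a nontrivial additive character of
$\F_q$ and let $\eta$ be its quadratic character. Then $\eta(-1)=1$, and the
Gauss sum $G=\sum_w\psi(w^2)$ equals $\pm\sqrt q$.

Let $Z$ be a quotient of the additive group $\F_q$, and put
$\Omega=\F_q^d\times Z$. The characters of $\Omega$ are
$\chi_{\sigma,t}(v,z)=\psi(\sigma\cdot v+tz)$, where $\sigma\in\F_q^d$ and $t$
runs over a subgroup of $\F_q$ of order $|Z|$. For $\alpha\in(\F_q^\times)^d$,
let $P(\alpha)$ be the $0/1$ matrix on $\Omega$ that joins $(v,z)$ to $(v',z')$
when
\begin{equation}\label{eq:P}
 z'-z=Q_\alpha(v'-v)\ \text{ in }Z,\qquad
 Q_\alpha(w)=\sum_{i=1}^d w_i^2/\alpha_i .
\end{equation}
Its row and column sums are $q^d$, and $P(\alpha)^T=P(-\alpha)$.

The characters are eigenvectors of $P(\alpha)$. For $t=0$ the eigenvalue is $q^d$
if $\sigma=0$ and zero otherwise. For $t\ne0$ we use
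$\sum_w\psi(aw^2+bw)=\eta(a)G\,\psi(-b^2/4a)$, valid for $a\neq0$
\cite[Ch.~5]{LN}. The eigenvalue is
\begin{equation}\label{eq:gauss}
 (\eta(t)G)^d\,\eta(\alpha)\,\theta(\alpha),\qquad
 \eta(\alpha)=\prod_i\eta(\alpha_i),\quad
 \theta(\alpha)=\psi\Bigl(-\frac1{4t}\sum_i\alpha_i\sigma_i^2\Bigr).
\end{equation}
For even $d$ the first factor is $q^{d/2}$. Moreover,
$\theta(\alpha_u-\alpha_v)=\theta(\alpha_u)\overline{\theta(\alpha_v)}$. Thus, if
an arc $(u,v)$ is replaced by $P(\alpha_u-\alpha_v)$, the factors $\theta$ amount
to conjugation by a diagonal unitary matrix, and only the sign
$\eta(\alpha_u-\alpha_v)$ remains. In this section we take $Z=\F_q$.

\subsection{Spectra of Cayley graphs}

We prove the remaining part of Theorem \ref{thm:all}. Take a normal matrix $M$
from Lemma \ref{lem:fin}, and a signed digraph $S$ that models it with small
error. Let $F$ be a large finite field of characteristic two. By taking copies of
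$S$ and adding a bounded number of isolated vertices, we may assume that $S$ is
indexed by $F^\times$.

We first make $S$ transitive. Let $W$ be the free module over $\Z/|F^\times|\Z$
with basis $(e_x)_{x\in F^\times}$, and let $\pi:W\to F^\times$ be the
homomorphism with $\pi(e_x)=x$. Fix a nontrivial additive character
$\chi:F\to\{\pm1\}$. The vectors
\[
 f_{w,x}=|F|^{-1/2}\,\delta_{w+e_x}\otimes(\chi(xi))_{i\in F},
 \qquad w\in W,\ x\in F^\times,
\]
are orthonormal in $\R^{W\times F}$ and span a fraction $1-1/|F|$ of it. Put
\[
 S'=|F|\sum_{w\in W}\sum_{x,y}S_{xy}\,f_{w,x}f_{w,y}^T .
\]
For $x\ne y$ the difference $e_y-e_x$ determines $(x,y)$. Hence $S'$ is a signed
digraph, and it models $S$ with an error that tends to zero as $|F|$ grows.

The matrix $S'$ is invariant under the translations of $W$. For $a\in F$, the
permutation $(w,i)\mapsto(w,i+a/\pi(w))$ multiplies $f_{w,x}$ by the sign
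$\chi(a/\pi(w))$. This sign does not depend on $x$, so the permutation also
preserves $S'$. Together these maps form a group $\Gamma=F\rtimes W$ of even
order, which acts freely and transitively on the vertices. Adjacent vertices have
different coordinates in $W$, and $|W|$ is odd. Consequently no element of
$\Gamma$ exchanges two adjacent vertices, and $\Gamma$ acts freely on the
unordered adjacent pairs.

Choose one adjacent pair from each orbit. For large $q$, Lemma \ref{lem:weil}
gives a function $\varphi$ from the vertices to $\F_q$ such that
$\eta(\varphi(u)-\varphi(v))$ equals the sign in $S'$ on each chosen pair, and
equals one on every other adjacent pair. Put $d=|\Gamma|$ and
$\alpha_u=(\varphi(gu))_{g\in\Gamma}$. Then $\eta(\alpha_u-\alpha_v)=S'_{uv}$ on
every arc.

Let $A$ have the block $P(\alpha_u-\alpha_v)$ on each arc $(u,v)$ of $S'$ and
zero blocks elsewhere. It is regular of degree $c=\|S'\|_2^2\,q^d$, and it is
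symmetric if $S$ is. It is invariant under the translations of $\Omega$. It is
also invariant under each $h\in\Gamma$, acting by $u\mapsto hu$ and
$(v_g)_g\mapsto(v_{gh})_g$. Thus $\Omega\rtimes\Gamma$ acts freely and
transitively, and $A$ is a Cayley digraph.

By \eqref{eq:gauss}, the block of $\widehat A$ at each character with $t\ne0$ is
unitarily similar to $\widehat{S'}$. These blocks contain a fraction $1-1/q$ of
the eigenvalues. By Lemma \ref{lem:stab}, we can therefore bring
$\rho_{\widehat A}$ arbitrarily close to $\mu$, with $c$ arbitrarily large.

The components of $A$ are isomorphic Cayley digraphs, so each has the same
spectral law as $A$. Take the Cartesian product of one of them with an
arbitrarily long undirected cycle. This raises the degree by two and moves the
eigenvalues by at most two. Theorem \ref{thm:all} follows. \qed

\subsection{Commuting Ramanujan graphs}

For Theorem \ref{thm:exp} we need the following standard form of the construction
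of Lubotzky, Phillips and Sarnak; see also \cite{JL}.

\begin{lemma}\label{lem:lps}
For every finite set of primes $\ell\equiv1\pmod4$ there are arbitrarily large
sets $Y$ of even size that carry commuting $(\ell+1)$-regular graphs $T_\ell$
with $\lambda(T_\ell)\le2\sqrt\ell$. The products $T_\ell T_{\ell'}$, over
unordered pairs of distinct primes, are pairwise edge-disjoint graphs.
\end{lemma}

\begin{proof}
Let $\mathcal Q_m$ be the set of integer quaternions of norm $m$ with odd real
part and even other coordinates, taken up to sign. Let $r$ be a large prime
congruent to one modulo $4\prod\ell$. By \cite{LPS}, the reduction of
$\mathcal Q_\ell$ defines an $(\ell+1)$-regular Cayley graph $T_\ell$ on
$Y=\mathrm{PSL}_2(\F_r)$ with $\lambda(T_\ell)\le2\sqrt\ell$. For
$\ell\ne\ell'$, multiplication is a bijection
$\mathcal Q_\ell\times\mathcal Q_{\ell'}\to\mathcal Q_{\ell\ell'}$, by unique
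factorization of quaternions \cite{Dic}. Hence the $T_\ell$ commute. The elements
of all the sets $\mathcal Q_{\ell\ell'}$ have squarefree norms greater than one,
so they are nonscalar and pairwise nonproportional. They remain so modulo every
sufficiently large $r$.
\end{proof}

We use two further facts. For every fixed $D$ and every large even $n$ there is a
$D$-regular graph on $n$ vertices with $\lambda\le2\sqrt D$. This follows from
Friedman's theorem \cite{Fri} for $D\ge3$ and is trivial for $D\le2$. Also, two
graphs on $n$ vertices with maximum degrees $D_1,D_2$ can be made edge-disjoint
by permuting the vertices of one of them, provided $2D_1D_2<n$ \cite{SS}.

\subsection{Spectra of expanders}

We prove Theorem \ref{thm:exp} in four steps. The graph will be a block matrix
whose blocks are essentially sums of products $T_\ell T_{\ell'}$. First we make
its spectrum insensitive to the fluctuating eigenvalues of the $T_\ell$. Then we
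arrange that almost all blocks have nearly the same density. Next we complete the
blocks to obtain a regular expander. Finally we compute its spectral law.

Take a normal $M$ from Lemma \ref{lem:fin} with $\dist(\rho_M,\mu)<\eps/2$. Let
$\zeta$ be the tolerance that Lemma \ref{lem:stab} gives for $M$ and $\eps/2$.
Fix a signed digraph $S$ on $[k]=\{1,\dots,k\}$ that $(\zeta/2)$-models $M$, and
a small $\delta>0$. Below, the constants in $O(\cdot)$ depend only on $S$.

\smallskip\noindent\emph{Step 1: anticommuting variables.}
Fix an integer $m\ge4k/\delta^3$. On $(\R^2)^{\otimes m}$ consider
\[
 \gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes
 \begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-i)},
 \qquad i\in[m].
\]
These matrices are symmetric, anticommute, and have square one. Put
$\mathcal I=[k]\times[m]$. For $\omega\in\R^{\mathcal I}$, let
$B_x=\sum_i\omega_{xi}\gamma_i$ act on the $x$-th of $k$ tensor copies of
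$(\R^2)^{\otimes m}$. Let $S(\omega)$ be the matrix on
$V=[k]\times\{0,1\}^{\mathcal I}$ with blocks $S_{xy}B_xB_y$.

We have $B_x^2=mR_x^2I$, where $R_x=(m^{-1}\sum_i\omega_{xi}^2)^{1/2}$. So $B_x$
is $\sqrt m\,R_x$ times a symmetric orthogonal matrix, and
\begin{equation}\label{eq:cliff}
 S(\omega)\ \text{is orthogonally similar to}\ m\,(RSR)\otimes I,
 \qquad R=\operatorname{diag}(R_x).
\end{equation}
The matrix $S'=S(1,\dots,1)$ is a signed digraph with average outdegree
$\Delta=m^2\|S\|_2^2\ge1$. The two ends of an arc $(u,u')$ differ in exactly two
coordinates $\iota,\iota'\in\mathcal I$. We call $\{\iota,\iota'\}$ the
\emph{colour} of the arc. Then
$S(\omega)_{uu'}=S'_{uu'}\,\omega_\iota\omega_{\iota'}$.

\smallskip\noindent\emph{Step 2: an almost uniform covering.}
Fix a large $q\ge1/\delta$ and take $d=2$. By Lemma \ref{lem:weil} there are
$\alpha_u\in\F_q^2$ with $\eta(\alpha_u-\alpha_{u'})=S'_{uu'}$ on all arcs. For
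an integer $j$ put
\[
 X=V\times\F_q^j\times\F_q^2\times\F_q .
\]
For each $g\in\F_q^j$ choose a permutation $\pi_g$ of $V$ and a function
$b_g:V\to\F_q$. We define a digraph $X_g$ on $X$. For every arc $(u,u')$ of $S'$,
it has an arc of the same colour from $(\pi_gu,i,v,z)$ to $(\pi_gu',i',v',z')$
whenever
\begin{equation}\label{eq:layer}
 z'-z=Q_{\alpha_u-\alpha_{u'}}(v'-v)+g\cdot(i'-i)+b_g(u')-b_g(u).
\end{equation}
If $S$ is symmetric, then so are $X_g$ and its colouring.

Choose all $\pi_g$ and $b_g$ independently and uniformly. An ordered pair of
points of $X$ with different $V$-coordinates is then an arc of $X_g$ with
probability
\[
 p=\frac{\Delta}{(|V|-1)q},
\]
independently for different $g$. By Hoeffding's inequality, the number of these
$g$ differs from $pq^j$ by more than $\delta pq^j$ with probability at most
$2\exp(-2\delta^2p^2q^j)$. There are at most $|V|^2q^{2j+6}$ pairs. We can
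therefore fix a large $j$ and a choice in which every such pair is an arc of
between $(1-\delta)pq^j$ and $(1+\delta)pq^j$ of the $X_g$. Nothing chosen so far
depends on $c$.

\smallskip\noindent\emph{Step 3: the graph and its expansion.}
Let $c$ be large. Put $D=\lfloor c/|X|\rfloor$, and define $L>0$ by
$D=(1+\delta)pq^jL^2$. Since $|V|\ge1/\delta$, we have
\begin{equation}\label{eq:scale}
 (1-O(\delta))\,c\le\Delta\,q^{2j+2}L^2\le c .
\end{equation}
By the prime number theorem for progressions, there are distinct primes
$\ell(g,\iota)\equiv1\pmod 4$, for $g\in\F_q^j$ and $\iota\in\mathcal I$, with
$(1-\delta)L\le\ell(g,\iota)+1\le L$. Let $T_{g,\iota}$ be the corresponding
graphs of Lemma \ref{lem:lps}, on a set $Y$ that is as large as we wish compared
with $c$.

Define a matrix $A_0$ on $X\times Y$ as follows. Its block at $(\xi,\xi')\in X^2$
is the sum of $T_{g,\iota}T_{g,\iota'}$ over those $g$ for which $(\xi,\xi')$ is
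an arc of $X_g$, where $\{\iota,\iota'\}$ is the colour of that arc. By Lemma
\ref{lem:lps}, each block is a regular graph on $Y$ of degree at most $D$. If the
$V$-coordinates of $\xi$ and $\xi'$ differ, the degree is at least
$(1-4\delta)D$. Otherwise the block is zero.

Complete each off-diagonal block to degree $D$, and each diagonal block to degree
$D'=c-(|X|-1)D$. We do this by adding an edge-disjoint regular graph with
$\lambda\le2\sqrt c$, which exists by the two facts after Lemma \ref{lem:lps}. In
the symmetric case we add the same graph at $(\xi,\xi')$ and $(\xi',\xi)$. The
result is a $c$-regular digraph $A$, and it is a graph if $S$ is symmetric.
Counting the added arcs gives
\begin{equation}\label{eq:fill}
 \|A-A_0\|_2^2\le c-(1-\delta)(1-4\delta)|X|D=O(\delta)\,c .
\end{equation}

On $\C^X\otimes\one$, the matrix $A$ acts as $D\one\one^T+(D'-D)I$, with
$0\le D'-D<|X|$. On $\C^X\otimes\one^\perp$, each of its blocks has norm at most
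$4q^jL+2\sqrt c\le6\sqrt c$. Hence
\[
 \lambda(A)\le6|X|\sqrt c ,
\]
and we may take $C=6|X|$.

\smallskip\noindent\emph{Step 4: the spectral law.}
Take an orthonormal basis of $\one^\perp\subset\C^Y$ consisting of joint
eigenvectors $f$, and write $T_{g,\iota}f=\sqrt L\,\omega_{g,\iota}f$. Fix such
an $f$ and a character $\chi_{\sigma,t}$ with $t\ne0$. By \eqref{eq:gauss} and
\eqref{eq:layer}, the corresponding block of $A_0$ is the matrix
\[
 qL\sum_{g\in\F_q^j}U_g\,S(\omega_g)\,U_g^*\otimes
 \bigl(\psi(t\,g\cdot(i'-i))\bigr)_{i,i'}
\]
on $V\times\F_q^j$, where each $U_g$ is a permutation matrix times a diagonal
unitary matrix. The second tensor factors are $q^j$ times mutually orthogonal
projections of rank one, whose sum is the identity. By \eqref{eq:cliff} and
\eqref{eq:scale}, this block of $A_0/\sqrt c$ is unitarily similar to
\begin{equation}\label{eq:block}
 (1-O(\delta))\bigoplus_g\,(R_g\widehat SR_g)\otimes I ,
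\end{equation}
where $R_g$ is the matrix $R$ belonging to $\omega_g$.

We claim that $R_g$ is usually close to the identity. Fix $g$, let $f$ be a
uniformly random basis vector, and put
$w_\iota=L\omega_{g,\iota}^2/(\ell(g,\iota)+1)\in[0,4]$. Since $T_\ell$ and
$T_\ell T_{\ell'}$ are regular graphs,
\[
 |Y|^{-1}\Tr T_\ell^2=\ell+1,\qquad
 |Y|^{-1}\Tr T_\ell^2T_{\ell'}^2=(\ell+1)(\ell'+1)\quad(\ell\ne\ell').
\]
The constant vector contributes $o(1)$ to these averages as $|Y|\to\infty$.
Therefore $\mathbb Ew_\iota=1+o(1)$ and $\mathbb Ew_\iota w_{\iota'}=1+o(1)$ for
$\iota\ne\iota'$, while $\mathbb Ew_\iota^2\le4+o(1)$. For large $|Y|$ it follows
that
\[
 \mathbb E\Bigl(\frac1m\sum_{i=1}^mw_{xi}-1\Bigr)^2\le\frac4m,\qquad x\in[k].
\]
By Chebyshev's inequality, $\|R_g-I\|=O(\delta)$ except with probability
$4k/(m\delta^2)\le\delta$.

The summands in \eqref{eq:block} with this property, taken over all $f$ and all
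characters with $t\ne0$, span a reducing subspace of $A_0$ of relative dimension
at least $1-3\delta$. There $A_0/\sqrt c$ is within $O(\delta)$, in operator
norm, of a direct sum of unitary conjugates of $\widehat S$. This subspace
contributes at least $1-O(\delta)$ to $\|A_0/\sqrt c\|_2^2$, which is at most
one. Its orthogonal complement thus contributes $O(\delta)$. Together with
\eqref{eq:fill}, this gives a unitary matrix $U$ with
\[
 \bigl\|\widehat A-U(\widehat S\oplus\dots\oplus\widehat S\oplus0)U^*\bigr\|_2
 =O(\sqrt\delta),
\]
where the zero block has relative dimension at most $3\delta$. If $\delta$ was
chosen small enough, Lemma \ref{lem:stab} gives
$\dist(\rho_{\widehat A},\rho_M)\le\eps/2$. This proves Theorem \ref{thm:exp}.
\qed

\section{The spectral boundaries}

For Theorem \ref{thm:sharp} we must also control the blocks with $t=0$. The block
of the trivial character is a multiple of the pattern of nonzero entries of the
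signed digraph, and this is the source of outliers. We first remove them by
making the pattern complete. We then choose the parameters that give the required
degree.

\subsection{Graphs without outliers}

\begin{proposition}\label{prop:sharp}
Let $M$ be real with $\Tr M=0$, $\Tr M^2>0$ and $\|M\|_2=1$, and let $\eps>0$.
There is an integer $K$ with the following property. For all sufficiently large
powers $r\le q$ of $5$ there is a $c$-regular digraph $A$ on $N$ vertices, with
\[
 N=Kq^2r,\qquad c=Kq^2-1,
\]
such that $\widehat A|_{\one^\perp}$ is within $\eps$ in operator norm of an
operator unitarily equivalent to $M\oplus\dots\oplus M\oplus0$. The zero block
has dimension at most $\eps N$. If $M$ is symmetric, so is $A$.

If $M$ is unitarily similar to $-M$, the same holds with $N=Kqr$ and $c=Kq-1$.
\end{proposition}

\begin{proof}
Let $S$ be a signed digraph that $(\eps/4)$-models $M$. After passing to
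$S\oplus S$, the number of arcs without an opposite arc is even. Let $E$ be the
total number of arcs. There is a labelling in which every element of $\Z/E\Z$
labels exactly one arc: give labels $l,l+E/2$ to each pair of opposite arcs, and
distribute the remaining labels among the remaining arcs.

Apply Lemma \ref{lem:super} with a large $n$. For every ordered pair of distinct
points $s,s'$ there is then exactly one arc $(\xi,\xi')$ of $S^\oplus$ from $s$
to $s'$. The matrix $S'=hJS^\oplus J^T$ of \eqref{eq:super} has order $K=nh$ and
$(\eps/4)$-models $S$. Its entries are $\pm1$ for $s\ne s'$ and zero for $s=s'$,
so that $\|S'\|_2^2=(n-1)h$.

We also fix a symmetric $h\times h$ matrix $B$ with zero diagonal, other entries
$\pm1$, and $\|B\|\le\sqrt{2h}+1$. To obtain it, take a principal submatrix of a
Sylvester Hadamard matrix of order less than $2h$ and delete its diagonal.

Take $d=2$ and $|Z|=r$. Introduce a vector $\alpha_u\in\F_q^2$ for each index
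$u=(s,i)$ of $S'$, and a vector $\alpha_\xi\in\F_q^2$ for each index $\xi$ of
$S^\oplus$. For distinct $u=(s,i)$ and $u'=(s',i')$ put
\[
 \alpha_{uu'}=\begin{cases}
 \alpha_u-\alpha_{u'}+\alpha_\xi-\alpha_{\xi'},& s\ne s',\\
 \alpha_u-\alpha_{u'},& s=s',
 \end{cases}
\]
where $(\xi,\xi')$ is the arc from $s$ to $s'$. We require
$\eta(\alpha_{uu'})=S'_{uu'}$ in the first case and $\eta(\alpha_{uu'})=B_{ii'}$
in the second.

Two of these linear expressions can be proportional only if they are
$\alpha_{uu'}$ and $\alpha_{u'u}=-\alpha_{uu'}$. In that event either $s=s'$, or
both $(\xi,\xi')$ and $(\xi',\xi)$ are arcs. Either way the two required signs
agree. For large $q$, Lemma \ref{lem:weil} therefore lets us prescribe these
signs in the first coordinate, and the sign $+1$ in the second.

Let $A$ have the off-diagonal blocks $P(\alpha_{uu'})$. As each diagonal block we
take the Cayley graph of $\Omega$ with the symmetric connection set
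$\{(w,w_1^3+w_2^3):w\ne0\}$. Then $A$ has the stated size and degree. It is
symmetric if $S$ is, because then $\alpha_{u'u}=-\alpha_{uu'}$ throughout.

Now decompose $A$ according to the characters of $\Omega$. The trivial character
gives the block $q^2\one\one^T-I$, and every other character with $t=0$ gives
$-I$. Apart from the constant vector, $\widehat A$ thus has norm $c^{-1/2}$ on
these blocks, and they occupy a fraction $1/r$ of the space.

For $t\ne0$, formula \eqref{eq:gauss} gives the block
\begin{equation}\label{eq:sharpblock}
 q\,\Theta\bigl(hJ\,\Theta'S^\oplus\Theta'^*J^T+I_n\otimes B\bigr)\Theta^*+aI ,
\end{equation}
where $\Theta$ and $\Theta'$ are diagonal with entries $\theta(\alpha_u)$ and
$\theta(\alpha_\xi)$. Weil's bound $|\sum_w\psi(tw^3+\sigma w)|\le2\sqrt q$
\cite[Theorem 5.38]{LN} shows that $|a|\le4q+1$. The first term in the bracket is
unitarily similar to $S'$, and $q\|S'\|_2/\sqrt c=1+O(1/n)$. After division by
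$\sqrt c$, the block is therefore within $O(n^{-1/2})$ of a unitary conjugate of
$\widehat{S'}$, with a constant depending only on $S$. Choosing first $n$ and
then $r,q$ large proves the main claim.

For the last claim take $d=1$ and the connection set $\{(w,w^3):w\ne0\}$. The
factor $q$ in \eqref{eq:sharpblock} becomes $\eta(t)G=\pm\sqrt q$, and now
$|a|\le2\sqrt q+1$. The sign does not matter when $M$ is unitarily similar to
$-M$.
\end{proof}

\subsection{Sharp convergence}

We complete the proof of Theorem \ref{thm:sharp}. Take $M$ from the second part
of Lemma \ref{lem:fin}. Surround the points of
$\operatorname{spec}M\cup\{0\}$ by small disjoint discs. Outside these discs the
resolvent of $M\oplus\dots\oplus M\oplus0$ is bounded independently of the number
of summands. A perturbation of small enough norm therefore creates no eigenvalue
outside the discs and, by continuity, does not change the number of eigenvalues
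in any disc.

Apply Proposition \ref{prop:sharp} with a correspondingly small $\eps$, and with
\[
 q=5^e,\qquad r=5^{\lfloor2e(1/\beta-1)\rfloor}.
\]
For $2/3\le\beta<1$ we have $r\le q$. As $e\to\infty$ we also have $r\to\infty$
and $\log c/\log N\to\beta$. Let the errors and the radii of the discs tend to
zero, choosing $e$ large enough at each stage. The resulting sequence converges
sharply to $\mu$.

If $\mu$ is invariant under $z\mapsto-z$, replace $M$ by $M\oplus(-M)$ and use
the last claim of the proposition with $r=5^{\lfloor e(1/\beta-1)\rfloor}$. This
covers $1/2\le\beta<1$. \qed

\section{Conclusion}

We have determined the high-connectivity limits of the spectral laws of regular
graphs and digraphs. For the question raised in \cite{BMN}, the results show that
neither vertex transitivity nor a bound $\lambda(A)=O(\sqrt c)$ forces the
semicircle or the circular law, however large the graph is compared with its
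degree. Under either assumption, every law allowed by \eqref{eq:L} can be
approximated. The two properties come from different constructions, and we do not
know whether they can always be achieved together.

When outliers are forbidden, cycles impose restrictions one length at a time. By
\eqref{eq:mom}, closed walks of length $k$ constrain the limit once
$\beta<2/k$. For $2/3\le\beta<1$ we have shown that no constraints arise beyond
the first two moments. The first open range is $1/2<\beta<2/3$, where we do not
know whether $\int z^3d\mu\ge0$ is the only additional condition.

\appendix
\section{Two auxiliary results}

\subsection{Prescribing multiplicative characters}

The following consequence of Weil's bound is a standard tool, used in this way in
\cite{GrS,Wil}.

\begin{lemma}\label{lem:weil}
Given $m$ and $E\ge2$, the following holds for all sufficiently large prime
powers $q\equiv1\pmod E$. Let $L_1,\dots,L_m$ be nonzero, pairwise
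nonproportional linear forms over $\F_q$. Let $C_1,\dots,C_m$ be cosets of the
subgroup of index $E$ in $\F_q^\times$. Then some vector $x$ satisfies
$L_i(x)\in C_i$ for all $i$.
\end{lemma}

\begin{proof}
Fewer than $q$ hyperplanes cannot cover the space. For $q>m^2$ we can thus choose
$v$ with all $L_i(v)\ne0$, and then $y$ with the ratios $L_i(y)/L_i(v)$ distinct.
The polynomials $L_i(y+tv)$ in $t$ then have distinct roots. Let $\chi$ be a
multiplicative character of order $E$ and let $c_i\in C_i$. Away from these
roots, the indicator of the required event is
\[
 E^{-m}\prod_{i=1}^m\sum_{j=0}^{E-1}\chi\bigl(L_i(y+tv)/c_i\bigr)^j .
\]
Expand the product and sum over $t$. The term with all exponents zero gives
$q-m$. Every other term is a character sum of a polynomial that has at most $m$
distinct roots and is not a constant times an $E$-th power. By
\cite[Theorem 5.41]{LN} its modulus is at most $(m-1)\sqrt q+m$, where the last
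$m$ accounts for the omitted roots. The total is positive for large $q$.
\end{proof}

\subsection{Stability of a finite spectrum}

Eigenvalues of nonnormal matrices can be very sensitive to perturbations. This
does not affect their distribution near a normal matrix with a fixed finite
spectrum.

\begin{lemma}\label{lem:stab}
For every normal matrix $M$ and $\eps>0$ there is $\zeta>0$ with the following
property. Let $B_0$ be unitarily similar to $M\oplus\dots\oplus M\oplus0$, with a
zero block of relative dimension at most $\zeta$. If $\|B-B_0\|_2\le\zeta$, then
$\dist(\rho_B,\rho_M)\le\eps$.
\end{lemma}

\begin{proof}
Consider a sequence of such pairs with $\zeta\to0$. Since
$\int|z|^2d\rho_B\le\|B\|_2^2$, we may assume that $\rho_B$ converges to a
probability measure $\nu$. It suffices to show that $\nu=\rho_M$.

Let $n\ge2$ be at least the order of $M$, put $s=2/n$, and let $\tau$ be the
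normalized trace. For a polynomial $p$ of degree at most $n$, the difference
$p(B)-p(B_0)$ is a fixed linear combination of products $B^a(B-B_0)B_0^b$ with
$a+b<n$. H\"older's inequality for Schatten classes gives
$\tau|p(B)-p(B_0)|^s\to0$. Since $s\le1$, we also have
$\tau|X+Y|^s\le\tau|X|^s+\tau|Y|^s$ for all matrices $X,Y$; see \cite{McC} for
both inequalities. Weyl's inequality \cite{Wey} states that
$\int|z|^sd\rho_X\le\tau|X|^s$. With Fatou's lemma we obtain
\[
 \int|p|^sd\nu\le\limsup\tau|p(B)|^s\le\int|p|^sd\rho_M .
\]
Taking for $p$ the minimal polynomial of $M$ shows that $\nu$ is carried by the
spectrum of $M$. Taking the Lagrange interpolation polynomials then gives
$\nu(\{z\})\le\rho_M(\{z\})$ at each eigenvalue $z$. Both measures have total
mass one, so they are equal.
\end{proof}

\end{document}
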